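\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bk}{\boldsymbol{\kappa}}

\title{Critical prevalences for joint variable and graph selection\\ in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the population network among the predictors of a disease can be learned from a case-control sample. The predictors are Gaussian with unknown mean, and the prevalence is known only to lie in an interval. The usual joint posterior for variables and graph, applied to the pooled sample, connects the active variables by false edges. We determine the order of the smallest edge strength at which any method can recover the true graph. It is $\sqrt{\log p/n}+n^{-r}$, where $r$ depends on whether the interval avoids, ends at, or surrounds a \emph{critical prevalence}. For the probit link, the critical prevalences are about $7.4\%$ and $92.6\%$, and $r$ is $1/2$, $3/8$ or $1/3$. For the logistic link, they are about $21.1\%$ and $78.9\%$, and $r$ is $1/3$, $3/10$ or $1/4$. On short intervals no smooth link has an exponent below $1/4$, so the logistic link realizes the worst case. A reweighted covariance matrix attains these thresholds and yields a posterior with joint selection consistency.
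\end{abstract}

\section{Introduction}

In imaging and genomic studies one often wants to find both the predictors that affect a disease and the network that connects the predictors. \citet{PSV} treated the two tasks together by placing a Markov random field (MRF) prior on the selected variables, with the unknown graph as its interaction structure. \citet{CL21} proved joint selection consistency for linear regression with a directed graph. \citet{CL22} did so for probit regression with an undirected graph, building on the CONCORD generalized likelihood \citep{KOR,JKM}.

The last of these papers is motivated by case-control studies, and its application has 70 Parkinson's disease patients and 50 controls. Its theory, however, assumes a random sample from the population. For regression slopes this distinction is usually harmless, and under the logistic link it can be ignored altogether \citep{PP}. For the graph it matters, because selection on a common effect makes its causes dependent \citep{Berkson,DKK}. A known prevalence would let us undo the selection by weighting. But the prevalence in the population from which a study recruits is seldom known exactly. How strong must an edge be if it is to be recovered without this knowledge?

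Earlier work shows that the prevalence can become identifiable when the law of the predictors is restricted, for instance by an independence assumption \citep{CC} or an external estimate of the mean \citep{Shi}. The closest literature concerns secondary analysis, in which one covariate is regressed on others in a case-control sample \citep{LZ,MC}. That theory is asymptotic at a fixed parameter in fixed dimension, and the likelihood is known to be rather flat near the null \citep{Lutz}. To our knowledge, no uniform rate or lower bound for the population graph is available.

A second related literature concerns singular information \citep{Rot}. Under the probit link, cases and controls have extended skew-normal laws, whose graphical structure was described by \citet{CAS}. For skew-symmetric families, \citet{HL} showed that singularity slows the estimation of skewness to the rate $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$, and never further. We borrow their idea of absorbing the leading terms of the likelihood into location and scale, and our Theorem \ref{thm:link} is an analogue of their worst-case bound. Their families involve one sample and have no free intercept. In our problem the intercept is the source of the difficulty, and it is unidentified when the slopes vanish.

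In this paper, we find the minimax threshold for joint selection under the probit and logistic links, for every compact interval of prevalences. Each link has a pair of critical prevalences at which the exponent of the threshold drops. For the probit link, an interval that avoids them costs nothing in rate. For the logistic link, every interval of positive length has a polynomial cost, however rare the disease. We also identify the graph selected by the pooled posterior and give a corrected posterior.

Section \ref{sec:model} sets up the model and defines the critical prevalences. Section \ref{sec:comp} describes the estimator, and Section \ref{sec:theory} states the results. Section \ref{sec:PD} works out their meaning for the Parkinson's disease design, and Section \ref{sec:disc} discusses limitations. All proofs are in Appendix \ref{sec:proofs}.

\section{Model Specification}\label{sec:model}

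In the population, let
\begin{equation}\label{model}
X\sim N_p(\mu,\Sigma),\qquad \Sigma=\Omega^{-1},\qquad \bbP(Y=1\mid X)=F\{\alpha+\beta^T(X-\mu)\}.
\end{equation}
The link $F$ is known, and $\mu,\Omega,\alpha,\beta$ are unknown. The prevalence $K=\bbP(Y=1)$ lies in a given interval $\calK$. We observe $n_1$ independent draws of $X$ given $Y=1$ and, independently, $n_0$ draws given $Y=0$. Put $n=n_0+n_1$ and $\rho=n_1/n$. The targets are the support $\gamma_0$ of $\beta$ and the graph $G_0$ of nonzero off-diagonal entries of $\Omega$.

The model of \citet{CL22} has $F=\Phi$, $\mu=0$ and $\alpha=0$, which forces $K=1/2$. An intercept is needed to describe any other prevalence. We leave $\mu$ unknown because centering a case-control sample does not center the population. Our results therefore do not contradict theirs.

\subsection{Reweighted covariance matrices}

Let $t=(\beta^T\Sigma\beta)^{1/2}$ be the signal strength. With $Z\sim N(0,1)$, define
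\[
F_t(x)=\bbE F(x+tZ),\qquad \ell_{1,t}=\log F_t,\qquad \ell_{0,t}=\log(1-F_t),\qquad g_t=\ell_{1,t}-\ell_{0,t}.
\]
Then $K=F_t(\alpha)$. Exponential tilting of the Gaussian law gives, for $y\in\{0,1\}$,
\begin{equation}\label{cgf}
\log\bbE\big(e^{z^TX}\mid Y=y\big)=z^T\mu+\tfrac12z^T\Sigma z+\ell_{y,t}(\alpha+z^T\Sigma\beta)-\ell_{y,t}(\alpha).
\end{equation}
In particular, the case mean minus the control mean is $d=g_t'(\alpha)\Sigma\beta$. A mixture with a fraction $w$ of cases has covariance
\[
\Sigma(w)=(1-w)\,{\rm Cov}(X\mid Y=0)+w\,{\rm Cov}(X\mid Y=1)+w(1-w)dd^T .
\]
Write $\hat d$ and $S(w)$ for the sample versions, so that $S(\rho)$ is the pooled sample covariance. Since $\Sigma(K)=\Sigma$, equation \eqref{cgf} and the Sherman--Morrison formula give
\begin{equation}\label{rankone}
\Sigma(w)=\Sigma+\zeta(w)\Sigma\beta\beta^T\Sigma,\qquad
\Omega(w):=\Sigma(w)^{-1}=\Omega-\frac{\zeta(w)}{1+\zeta(w)t^2}\,\beta\beta^T,
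\end{equation}
where
\begin{equation}\label{zeta}
\zeta(w)=(w-K)\big\{g_t''(\alpha)+(1-K-w)g_t'(\alpha)^2\big\}.
\end{equation}
Thus a wrong weight perturbs only the entries of $\Omega$ that belong to active variables, by $O(t^2|w-K|)$.

\subsection{Critical prevalences}

Let $g=\log\{F/(1-F)\}$ and $L=-\log(1-F)$. Evaluating all derivatives at $x=F^{-1}(K)$, set
\[
\Gamma_2(K)=\frac{g''}{(g')^2},\qquad \Gamma_k(K)=\frac{(g^{(k)},L^{(k)})}{(g')^k}\quad(k=3,4),\qquad \Gamma=(\Gamma_2,\Gamma_3,\Gamma_4).
\]
For small $t$, the cumulants of order $k$ carry information about $K$ through $t^k\Gamma_k(K)$. Let $k_F$ be the first order at which $\Gamma_k$ depends on $K$, and let $\Lambda$ be its nonconstant component. With $m=\Phi(1-\Phi)/\phi$, these are
\[
\text{probit: } k_F=2,\ \ \Lambda(K)=-m'\{\Phi^{-1}(K)\};\qquad
\text{logistic: } k_F=3,\ \ \Lambda(K)=K(1-K)(1-2K).
\]
We call $K$ a \emph{critical prevalence} if $\Lambda'(K)=0$. By Lemma \ref{lem:curve}, each link has exactly two, $K^*$ and $1-K^*$. For the logistic link $K^*=(3-\sqrt3)/6\approx0.211$. For the probit link $K^*=\Phi(-x^*)\approx0.074$, where $x^*\approx1.448$ is the positive zero of $m''$.

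\subsection{Generalized posterior for variables and graph}

Take an input covariance matrix $S$ and estimated diagonal entries $\hat\delta$. Let $\Omega_\xi$ be the symmetric matrix with diagonal $\hat\delta$ and off-diagonal entries $\xi$, supported on a graph $G$. Following \citet{CL22}, with standard normal slabs, define
\begin{equation}\label{post}
\pi(\gamma,G\mid{\rm data})\propto f(\gamma)\,\pi(\gamma\mid G)\,\pi(G)\int \exp\Big\{-\frac n2{\rm tr}(\Omega_\xi^2S)\Big\}N(\xi_G;0,I)\,d\xi_G,
\end{equation}
where
\[
\pi(G)\propto\{q/(1-q)\}^{|G|}I(|G|<R_1),\qquad \pi(\gamma\mid G)\propto\exp(-a|\gamma|+b\gamma^TG\gamma)I(|\gamma|<R_2).
\]
Our results hold whether or not $\pi(\gamma\mid G)$ is normalized for each $G$. In \citet{CL22}, $f(\gamma)$ is the probit marginal likelihood. For the corrected posterior we use the discriminant working likelihood
\begin{equation}\label{working}
f(\gamma)=\int\exp\Big[-n\Big\{\tfrac12v^TS(0)v-\hat d^{\,T}v\Big\}\Big]N(v_\gamma;0,I)\,dv_\gamma,
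\end{equation}
with $v$ supported on $\gamma$. Its target $\Omega(0)d$ is proportional to $\beta$, a familiar property of Gaussian predictors \citep{LD}.

\section{Computation}\label{sec:comp}

Put $\lambda_n=\sqrt{\log p/n}$, and let $C_0,C_1,C_2$ be the constants in Lemmas \ref{lem:conc} and \ref{lem:lp}. Define $\calD(S,y,\epsilon)$ by minimizing $\|x\|_1$ subject to $\|Sx-y\|_{\max}\le C_1\epsilon$, and then setting to zero all entries of absolute value at most $C_2\epsilon$. If the program is infeasible, return zero. This is the linear program of \citet{CaiLiu} and \citet{CLIME}, followed by thresholding.

We also need the one-dimensional version of \eqref{model}, with standard deviation $\sigma$, slope $t/\sigma$ of either sign, and prevalence $K$. Let $\kappa_{y,k}$ be its $k$th cumulant given $Y=y$. For $\theta=(K,t,\sigma)$, let $\bk(\theta)$ list $\kappa_{1,1}-\kappa_{0,1}$ and all $\kappa_{y,k}$ with $2\le k\le M$. The parameter ranges over
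\[
\Theta=\calK\times[-B^2,B^2]\times[B^{-1},B],
\]
where $B$ is the constant in Section \ref{sec:theory}. The fixed integer $M$ is supplied by Lemma \ref{lem:mod}.

Split each group into two halves, and choose a tuning level $\epsilon_n$.
\begin{itemize}
\item \emph{Variables.} Compute $\hat v=\calD(S(0),\hat d,C_0\lambda_n)$ from the first halves. Let $\hat\gamma$ be its support, and let $u=\hat v/\|\hat v\|_2$. If $\hat v=0$, take any unit vector $u$.
\item \emph{Prevalence.} Compute the empirical version $\hat\bk$ of $\bk$ from the values $u^TX$ in the second halves. Let $\hat\theta=(\hat K,\hat t,\hat\sigma)$ minimize $\|\hat\bk-\bk(\theta)\|_2$ over $\Theta$.
\item \emph{Graph.} Using all the data, let $\hat\Omega$ have columns $\calD(S(\hat K),e_j,\epsilon_n)$, where $e_j$ is the $j$th coordinate vector. Join $j\ne k$ in $\hat G$ if $\hat\omega_{jk}\neq0$ or $\hat\omega_{kj}\ne0$.
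\end{itemize}
The procedure consists of $p+1$ linear programs and one minimization over three scalars. In \eqref{post}, we take $\hat\delta_j$ to be the $j$th entry of $\calD(S,e_j,\epsilon_n)$. Both exponents in \eqref{post}--\eqref{working} are quadratic, so the entrywise Gibbs updates remain available in closed form.

\section{Theoretical Properties}\label{sec:theory}

We write $a_n\ll b_n$ if $a_n/b_n\to0$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_{\max}$ is the largest absolute entry. Let $\omega_{\min}(\Omega)$ be the smallest absolute value of a nonzero off-diagonal entry, and let $\beta_{\min}=\min_{j\in\gamma_0}|\beta_j|$. An empty minimum is $\infty$. Fix $B\ge2$.

\medskip
\noindent{\bf Condition (A1)} (Dimensions) $p\ge n$, $s\ge2$, $s\log p\le\sqrt n$ and $B^{-1}\le n_1/n_0\le B$.

\smallskip
\noindent{\bf Condition (A2)} (Link and prevalence) $F$ is a distribution function with $F'>0$ and bounded derivatives of every order. The set $\calK\subset(0,1)$ is a fixed compact interval of positive length, and $K\in\calK$.

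\smallskip
\noindent{\bf Condition (A3)} (Precision matrix) $\lambda_{\min}(\Omega)\ge B^{-1}$ and $\|\Omega\|_1\le B$.

\smallskip
\noindent{\bf Condition (A4)} (Coefficients) $|\gamma_0|\le s$, $\|\beta\|_1\le B$ and $\beta_{\min}\ge C_\beta\lambda_n$, where $C_\beta$ is a sufficiently large constant depending on $(F,\calK,B)$.

\smallskip
\noindent{\bf Condition (A5)} (Hyperparameters, for a target $\Omega^*$ with graph $G^*$) $|G^*|<R_1$, $|\gamma_0|<R_2$, $(R_1+R_2)\log p\ll n$, $b\ge0$, $bR_2=O(1)$, and
\[
n(|G^*|+1)\epsilon_n^2\ll\log(1/q)\ll n\,\omega_{\min}(\Omega^*)^2 .
\]

Condition (A1) lets the number of active variables grow. Little is lost by bounding $\log p$, since $\lambda_n$ dominates all the new terms below once $\log p$ is of order $\sqrt n$. Condition (A3) does not limit the number of edges. Condition (A4) is the usual beta-min condition. Condition (A5) is used only for posteriors.

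We first identify what the pooled analysis learns.

\begin{theorem}[Limit of the pooled posterior]\label{thm:pooled}
Let $S=S(\rho)$ and $\epsilon_n=C_0\lambda_n$. Assume (A1)--(A5) with $\Omega^*=\Omega(\rho)$. Then, for any positive, possibly data-dependent $f$,
\[
\pi(G=G^*\mid{\rm data})\overset{P}{\longrightarrow}1 .
\]
If $\zeta(\rho)\neq0$, then $G^*$ joins every two active variables that are not adjacent in $G_0$.
\end{theorem}

By \eqref{zeta}, at most two sampling fractions satisfy $\zeta(\rho)=0$. The false edges are exactly of the kind that the MRF prior rewards.

Let $\calP_n(\omega)$ be the set of parameters that satisfy (A2)--(A4) and $\omega_{\min}(\Omega)\ge\omega$. Our main result locates the threshold for this class.

\begin{theorem}[Minimax threshold for joint selection]\label{thm:main}
Assume (A1). Let $F$ be the probit or the logistic link, and define $r$ by the following table.
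\begin{center}
\begin{tabular}{lcc}
\hline
Position of the critical prevalences & Probit & Logistic\\ \hline
Neither lies in $\calK$ & $1/2$ & $1/3$\\
At least one is an endpoint of $\calK$, and neither is interior & $3/8$ & $3/10$\\
At least one is interior to $\calK$ & $1/3$ & $1/4$\\ \hline
\end{tabular}
\end{center}
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, if $\omega_n\ge C\lambda_n$ and $n^r\omega_n\to\infty$, the estimator of Section \ref{sec:comp} with $\epsilon_n=\omega_n/(3C_2)$ satisfies
\[
\sup_{\calP_n(\omega_n)}\bbP\big\{(\hat\gamma,\hat G)\ne(\gamma_0,G_0)\big\}\longrightarrow0 .
\]
\item[(ii)] If $\omega_n\le\lambda_n/2$, or if $\omega_n=O(n^{-r})$, then
\[
\liminf_{n\to\infty}\ \inf_{\tilde G}\ \sup_{\calP_n(\omega_n)}\bbP(\tilde G\ne G_0)>0,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

When $r<1/2$, the $n^{-r}$ lower bound uses just two active variables, whose identities may be revealed, and at most one edge. It is therefore not a cost of searching over models. If $K$ were known, the same estimator with $\hat K=K$ would need only $\omega_n\ge C\lambda_n$.

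The exponents arise from a balance. A strong signal reveals the prevalence, whereas a very weak signal makes the weighting irrelevant. The hard signals lie in between. If two prevalences first differ in cumulants of order $k$, they are indistinguishable up to $t\asymp n^{-1/(2k)}$, and they then imply edges that differ by order $t^2\asymp n^{-1/k}$. Around a critical prevalence, $\Lambda$ takes the same value twice, which raises $k$ by one.

One might expect other links to produce still higher orders. Locally, this cannot happen.

\begin{theorem}[No link is locally worse than the logistic link]\label{thm:link}
Let $F$ be any link as in (A2), and let $K^\circ\in(0,1)$. There is an interval $\calK$ with $K^\circ$ in its interior for which Theorem \ref{thm:main}(i) holds with $r=1/4$.
\end{theorem}

Finally, the reweighted covariance repairs the posterior.

\begin{theorem}[Joint selection consistency under case-control sampling]\label{thm:post}
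Let $(F,\calK,r)$ be as in Theorem \ref{thm:main} or \ref{thm:link}. Take $S=S(\hat K)$ and $f$ as in \eqref{working}, with $\epsilon_n\ge2C_0\lambda_n$ and $n^r\epsilon_n\to\infty$. Assume (A1)--(A5) with $\Omega^*=\Omega$, and $(|\gamma_0|+1)\log p\ll a\ll n\beta_{\min}^2$. Then
\[
\pi(\gamma_0,G_0\mid{\rm data})\overset{P}{\longrightarrow}1 .
\]
\end{theorem}

For bounded $|G_0|$, the tuning can be chosen to cover every edge strength of larger order than $\lambda_n+n^{-r}$, which is optimal. For growing $|G_0|$, condition (A5) costs a factor $|G_0|^{1/2}$, as does the corresponding condition of \citet{CL22}. The estimator in Theorem \ref{thm:main} avoids this factor.

\section{Implications for a Parkinson's Disease Study}\label{sec:PD}

The following is a population calculation and uses no data. For the probit link, $F_t(x)=\Phi(x/\sqrt{1+t^2})$ and $m'=1-2\Phi+xm$. With $x=\Phi^{-1}(K)$, formula \eqref{zeta} becomes
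\[
\zeta(\rho)=\frac{(\rho-K)\{K-xm(x)-\rho\}}{(1+t^2)m(x)^2}.
\]
Take the sampling fraction $\rho=70/120$ of \citet{CL22} and, for illustration, $K=0.01$. Suppose that all brain regions are independent, with $\Omega=I$, and that $\beta=(e_1+e_2)/\sqrt2$. Then $\zeta(\rho)\approx0.60$, and the two active regions have partial correlation about $0.23$ in the pooled distribution. This is close to the true edge strengths, $0.25$ to $0.5$, in the simulations of that paper.

Now suppose that the prevalence is known only to lie between $0.5\%$ and $5\%$. Under the probit link, Theorem \ref{thm:main} shows that the population graph can be recovered at the same rate as with a known prevalence. If the upper bound is relaxed to $10\%$, the term $n^{-1/3}$ appears. Under the logistic link, that term is present for both intervals.

\section{Discussion}\label{sec:disc}

The logistic link is preferred in case-control studies because the odds ratio function does not depend on the prevalence. The same property gives $\Gamma_2=0$ and removes the leading information needed to recover the population graph. \citet{CL22} anticipate that their consistency theorem extends to logistic regression. Theorem \ref{thm:main} shows that, in model \eqref{model} with uncertain prevalence and $p$ polynomial in $n$, no method is uniformly consistent under an edge condition like theirs.

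Our results have three limitations. The upper bounds use the Gaussian law and the known link to learn the prevalence, so they depend on both assumptions. The lower bounds, of course, persist in any larger model. Second, the constants and the number $M$ of cumulants come from compactness arguments, and we have not tracked them as $\calK$ approaches zero. Third, the corrected posterior plugs in $\hat K$ and $\hat\delta$. We do not know whether a fully Bayesian retrospective analysis attains the same thresholds.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation.} The positive constants $c$ and $C$ may change from line to line and depend only on $(F,\calK,B)$. Probability statements in upper bounds are uniform over the parameter class.

\medskip
\noindent{\bf Cumulants.} The function $F_t(x)$ is smooth in $(x,t)$ and even in $t$, and $F_t'>0$. Hence the solution $\alpha(K,t)$ of $F_t(\alpha)=K$ is smooth and even in $t$. So is $A_{y,k}(K,t)=\ell_{y,t}^{(k)}\{\alpha(K,t)\}$. By \eqref{cgf}, the entries of $\bk(K,t,\sigma)$ are
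\begin{equation}\label{cum}
\kappa_{1,1}-\kappa_{0,1}=\sigma t\,(A_{1,1}-A_{0,1})(K,t),\qquad \kappa_{y,k}=\sigma^k\{I(k=2)+t^kA_{y,k}(K,t)\}.
\end{equation}
We also write $T(K)=L''/(g')^2$, evaluated at $F^{-1}(K)$.

\begin{proof}[Proof of Theorem \ref{thm:pooled}]
By Lemmas \ref{lem:conc} and \ref{lem:lp}, with probability tending to one,
\begin{equation}\label{input}
\|S-(\Omega^*)^{-1}\|_{\max}\le\epsilon_n,\qquad \max_j|\hat\delta_j-\omega^*_{jj}|\le C\epsilon_n,\qquad \|S\|_{\max}\le C.
\end{equation}
Let $Q(\xi)={\rm tr}(\Omega_\xi^2S)/2$, and let $\xi^*$ be the off-diagonal part of $\Omega^*$. The gradient at $\xi^*$ has entries $(S\Omega_{\xi^*}+\Omega_{\xi^*}S)_{jk}$, $j<k$. These are $O(\epsilon_n)$, because
\[
S\Omega_{\xi^*}=I+\{S-(\Omega^*)^{-1}\}\Omega^*+S(\Omega_{\xi^*}-\Omega^*),
\]
where $\|\Omega^*\|_1\le C$ and $\Omega_{\xi^*}-\Omega^*$ is diagonal. The Hessian has bounded entries. Its quadratic form is $\sum_j\Delta_j^TS\Delta_j$, where the $\Delta_j$ are the columns of the symmetric perturbation of $\Omega_\xi$. Since $S(w)\succeq(1-w)S(0)$, Lemma \ref{lem:conc}(c) bounds this form below on $2R_1$-sparse perturbations. Thus Lemma \ref{lem:slab} applies with $n\eta^2=\log\{(1-q)/q\}$.

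In the notation of that lemma, the posterior of $G$ is proportional to $W(G)\sum_\gamma f(\gamma)\pi(\gamma\mid G)$. Adding an edge multiplies each MRF weight, and hence also its normalizing constant, by a number in $[1,e^{2b}]$. The posterior odds of $G$ against $G^*$ are therefore at most $(e^{2b}p^{-4})^{|G\triangle G^*|}$. At most $p^{2l}$ graphs are at distance $l$ from $G^*$, so the sum of these odds over $G\ne G^*$ tends to zero. The last assertion follows from \eqref{rankone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Variables.} Let $v=\Omega(0)d$. By Lemmas \ref{lem:conc} and \ref{lem:lp}, if $C_\beta$ is large enough then, with probability tending to one, $\hat\gamma=\gamma_0$ and
\[
\|\hat v-v\|_2^2\le Cs\lambda_n^2\le Cn^{-1/2}.
\]
Condition on first halves for which this holds.

\emph{Reduction to one dimension.} Put $\sigma_u^2=u^T\Sigma u$, $t_u=u^T\Sigma\beta/\sigma_u$ and $\theta_u=(K,t_u,\sigma_u)\in\Theta$. Since $\beta$ is a bounded multiple of $v$,
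\begin{equation}\label{proj}
0\le t^2-t_u^2=\min_{z\in\bbR}(\beta-zu)^T\Sigma(\beta-zu)\le C\|\hat v-v\|_2^2\le Cn^{-1/2}.
\end{equation}
By \eqref{cgf}, the cumulants of $u^TX$ in the two groups are given by \eqref{cum} at $\theta_u$, except that $A_{y,k}(K,t_u)$ is replaced by $A_{y,k}(K,t)$. A smooth even function of $t$ is Lipschitz in $t^2$ on compact sets. By \eqref{proj}, the replacement changes the cumulants by $O(n^{-1/2})$.

The vector $\hat\bk$ is a polynomial in the first $M$ sample moments of $u^T(X-\mu)$ in the two groups, and these have variances $O(1/n)$. Consequently
\[
h:=\|\bk(\hat\theta)-\bk(\theta_u)\|_2\le2\|\hat\bk-\bk(\theta_u)\|_2=O_P(n^{-1/2}).
\]

\emph{Prevalence.} Write $e=|\hat K-K|\le1$, $\tau=|t_u|$ and $k=k_F$. Lemma \ref{lem:mod} applies by Lemma \ref{lem:curve}(b), and gives
\begin{equation}\label{two}
\tau^k|\Lambda(\hat K)-\Lambda(K)|+\tau^{k+1}e\le Ch.
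\end{equation}
For the logistic link this is immediate. For the probit link, we also use that $(\Gamma_2,\Gamma_3)$ is injective with nonvanishing derivative, so that it has a Lipschitz inverse on its image of $\calK$. There are three cases.
\begin{itemize}
\item For every $\calK$, we have $\tau^2e\le(\tau^{k+1}e)^{2/(k+1)}\le Ch^{2/(k+1)}$.
\item If $\calK$ contains no critical prevalence, then $|\Lambda(\hat K)-\Lambda(K)|\ge ce$. Hence $\tau^2e\le(\tau^ke)^{2/k}\le Ch^{2/k}$.
\item If critical prevalences occur only at endpoints, then $\Lambda'$ has constant sign inside $\calK$. Its zeros are simple, so $|\Lambda'|\ge c\,{\rm dist}(\cdot,\partial\calK)$ and $|\Lambda(\hat K)-\Lambda(K)|\ge ce^2$. Hence
\[
\tau^2e=(\tau^ke^2)^{\frac{k-1}{k+2}}(\tau^{k+1}e)^{\frac{4-k}{k+2}}\le Ch^{3/(k+2)}.
\]
\end{itemize}
In each row of the table we obtain $\tau^2e\le Ch^{2r}$. With \eqref{proj}, this gives $t^2|\hat K-K|=O_P(n^{-r})$.

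\emph{Graph.} We have $\|\Sigma\beta\|_{\max}\le Ct$ and $|\zeta(\hat K)|\le C|\hat K-K|$. By \eqref{rankone} and Lemma \ref{lem:conc}(b),
\begin{equation}\label{covrate}
\|S(\hat K)-\Sigma\|_{\max}\le C_0\lambda_n+O_P(n^{-r}).
\end{equation}
If $\omega_n\ge6C_0C_2\lambda_n$ and $n^r\omega_n\to\infty$, the right side is at most $\epsilon_n$ with probability tending to one. Since $\omega_n>2C_2\epsilon_n$, Lemma \ref{lem:lp} gives $\hat G=G_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Suppose first that $\omega_n\le\lambda_n/2$. Take $\mu=\beta=0$, any $\alpha$ with $F(\alpha)\in\calK$, and the $p-1$ precision matrices $I+(\lambda_n/2)(e_1e_j^T+e_je_1^T)$, $2\le j\le p$. Cases and controls then have the population law. For large $n$, the Kullback--Leibler divergence of each sample law from that of a standard normal sample is at most $(\log p)/4$. Fano's inequality gives an error probability of at least $3/4-o(1)$. This also settles the case $r=1/2$.

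\emph{Two hypotheses.} Now let $r<1/2$. Take $K_0,K_1\in\calK$ and $\tau\to0$, to be specified, and put $x_i=F^{-1}(K_i)$ and $T_i=T(K_i)$. Under hypothesis $i\in\{0,1\}$, let the scalar $U$ have the Gaussian population density proportional to
\[
\exp\big\{-u^2/2+\tau(K_i-K_0)u+\tau^2(T_i-T_0)u^2/2\big\},
\]
and let $\bbP(Y=1\mid U)=F\{x_i+\tau U/g'(x_i)\}$. With $\nu=(e_1+e_2)/\sqrt2$, set $X=U\nu+X^\perp$, where $X^\perp\sim N_p(0,I-\nu\nu^T)$ is independent of $(U,Y)$. This is model \eqref{model} with
\[
\Omega^{(i)}=I-\tau^2(T_i-T_0)\nu\nu^T,\qquad \beta^{(i)}=\tau\nu/g'(x_i).
\]
Its prevalence is $K_i+O(\tau^2)$, because $\bbE U=O(\tau)$. Hypothesis 0 has the empty graph. Hypothesis 1 has the single edge $\{1,2\}$, of strength $\tau^2|T_1-T_0|/2$.

\emph{Their divergence.} For $x=F^{-1}(K)$, let $H_y(K,z)=\ell_{y,0}\{x+z/g'(x)\}-\ell_{y,0}(x)$. Since $L'/g'=K$, the cubic Taylor polynomials of $H_0$ and $H_1-H_0$ in $z$ are, respectively,
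\[
-Kz-T(K)\frac{z^2}2-\frac{L'''}{(g')^3}\frac{z^3}6
\qquad\text{and}\qquad
z+\Gamma_2(K)\frac{z^2}2+\frac{g'''}{(g')^3}\frac{z^3}6 .
\]
For both links, all derivatives of $\ell_{y,0}$ grow at most polynomially. For the probit link this follows from $0<\ell_{1,0}'(x)\le1+|x|$, the identity $\ell_{1,0}''=-\ell_{1,0}'(x+\ell_{1,0}')$, and symmetry. Hence $|\partial_K\partial_z^4H_y|\le C(1+|z|)^C$ for $K\in\calK$.

Let $f_{i,y}$ be the density of $U$ given $Y=y$ under hypothesis $i$. Then $\log(f_{1,y}/f_{0,y})=c_y+J_y$, where $c_y$ does not depend on $u$ and
\[
J_y(u)=\tau(K_1-K_0)u+\tau^2(T_1-T_0)u^2/2+H_y(K_1,\tau u)-H_y(K_0,\tau u).
\]
The linear terms cancel, and so do the terms in $T$. Therefore $|J_y(u)|\le C\Delta(1+|u|)^C$, where, with $k=k_F$,
\[
\Delta=\tau^k|\Lambda(K_1)-\Lambda(K_0)|+\tau^{k+1}|K_1-K_0|.
\]
All four densities are at most $Ce^{-u^2/4}$ for small $\tau$. Nonnegativity of the two divergences gives $-\int J_yf_{1,y}\le c_y\le-\int J_yf_{0,y}$, so $|c_y|\le C\Delta$. It follows that
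\[
{\rm KL}(f_{1,y},f_{0,y})\le\int(f_{1,y}-f_{0,y})\log\frac{f_{1,y}}{f_{0,y}}\le\int(f_{1,y}+f_{0,y})\log^2\frac{f_{1,y}}{f_{0,y}}\le C\Delta^2.
\]
The divergence between the two sample laws is thus at most $Cn\Delta^2$.

\emph{Choice of parameters.} Let $N_0\ge1$ be a constant. By Lemma \ref{lem:curve}(b), $|T'|$ is bounded away from zero near each critical prevalence.
\begin{itemize}
\item If a critical prevalence is interior to $\calK$, it is a strict local extremum of $\Lambda$. Fix $K_0,K_1$ close to it, on opposite sides, with $\Lambda(K_0)=\Lambda(K_1)$. Then $T_0\neq T_1$ and $\Delta\le C\tau^{k+1}$. Take $\tau=N_0n^{-1/(2k+2)}$.
\item If a critical prevalence is an endpoint, take $K_0,K_1\in\calK$ at distances $\tau$ and $2\tau$ from it. Then $|\Lambda(K_1)-\Lambda(K_0)|\le C\tau^2$, so $\Delta\le C\tau^{k+2}$, while $|T_1-T_0|\ge c\tau$. Take $\tau=N_0n^{-1/(2k+4)}$.
\item If $F$ is logistic and $\calK$ contains no critical prevalence, fix interior points $K_0,K_1$ at which $T(K)=K(1-K)$ differs. Then $\Delta\le C\tau^3$. Take $\tau=N_0n^{-1/6}$.
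\end{itemize}
In each case $n\Delta^2$ is bounded and the edge has strength at least $cN_0^2n^{-r}$. This exceeds $\omega_n$ if $N_0$ is large. For large $n$, both prevalences lie in $\calK$ and (A3) holds. Condition (A4) holds because $\tau\ge n^{-1/6}\gg n^{-1/4}\ge\lambda_n$. So both hypotheses belong to $\calP_n(\omega_n)$. Every test between two laws with divergence $D$ has maximal error at least $e^{-D}/4$ \citep[Theorem 2.2]{Tsy}, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:link}]
By Lemma \ref{lem:curve}(a), some component of $\Gamma$ has nonzero derivative throughout a small interval $\calK$ around $K^\circ$. Lemma \ref{lem:mod} applies to this interval. In the proof of Theorem \ref{thm:main}(i), replace \eqref{two} by $\tau^4e\le Ch$. Then $\tau^2e\le(\tau^4e)^{1/2}=O_P(n^{-1/4})$, and the other steps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
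By \eqref{covrate} and Lemmas \ref{lem:conc} and \ref{lem:lp}, the bounds \eqref{input} hold with $\Omega^*=\Omega$. The proof of Theorem \ref{thm:pooled} then shows that the posterior probability of $G_0$ tends to one.

The quadratic in \eqref{working} has Hessian $S(0)$, and its gradient at $v=\Omega(0)d$ is $O(\lambda_n)$ in maximum norm. Apply Lemma \ref{lem:slab} with $\epsilon=\lambda_n$ and $n\eta^2=a$. For $|\gamma|<R_2$, passing from $\gamma_0$ to $\gamma$ through their intersection shows that
\[
|\gamma^TG_0\gamma-\gamma_0^TG_0\gamma_0|\le2R_2|\gamma\triangle\gamma_0|.
\]
Given $G_0$, the posterior odds of $\gamma$ against $\gamma_0$ are thus at most $(e^{2bR_2}p^{-4})^{|\gamma\triangle\gamma_0|}$. Their sum over $\gamma\ne\gamma_0$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:mod}
Assume (A2), and suppose that $\Gamma$ is injective on $\calK$ with nonvanishing derivative. There exist $M\ge4$ and $C$ such that, for all $\theta=(K,t,\sigma)$ and $\theta'=(K',t',\sigma')$ in $\Theta$,
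\[
t^2|\Gamma_2(K)-\Gamma_2(K')|+|t|^3\|\Gamma_3(K)-\Gamma_3(K')\|_2+t^4|K-K'|\le C\|\bk(\theta)-\bk(\theta')\|_2 .
\]
\end{lemma}

\begin{proof}
Let $h=\|\bk(\theta)-\bk(\theta')\|_2$. The left side is bounded, so we may assume that $h$ is small.

\emph{Weak signals.} This part uses only cumulants of order at most four. Define
\[
D=\frac{\kappa_{1,1}-\kappa_{0,1}}{\kappa_{0,2}^{1/2}},\qquad W_2=\frac{\kappa_{1,2}-\kappa_{0,2}}{\kappa_{0,2}},\qquad W_k=\frac{(\kappa_{1,k}-\kappa_{0,k},\,-\kappa_{0,k})}{\kappa_{0,2}^{k/2}}\quad(k=3,4).
\]
The variance $\kappa_{0,2}$ is positive and continuous on $\Theta$. Hence these quantities differ by at most $Ch$ between $\theta$ and $\theta'$. By \eqref{cum}, they do not depend on $\sigma$, and $W_k$ equals $D^k$ times the function $\Gamma_k(K)$ of the link $F_t$.

The function $D(K,t)$ is smooth and odd in $t$, and $c\le D/t\le C$. By the inverse function theorem there is $D_1>0$ such that, on $\{|D|\le D_1\}$, $t$ is a smooth function of $(K,D)$ that is odd in $D$. On this set $W_k=D^k\tilde\Gamma_k(K,D)$, where $\tilde\Gamma_k$ is smooth and even in $D$, and $\tilde\Gamma_k(K,0)=\Gamma_k(K)$. Evenness gives
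\begin{equation}\label{even}
\|\partial_K\tilde\Gamma_k(K,D)-\Gamma_k'(K)\|_2\le CD^2 .
\end{equation}

Suppose that $|D|\le D_0\le D_1/2$ at $\theta$. The value $D'$ at $\theta'$ satisfies $|D'-D|\le Ch$, so $|D'|\le D_1$. Replacing $D'$ by $D$ in $(D')^k\tilde\Gamma_k(K',D')$ costs at most $Ch$. Hence $|D|^k\|\tilde\Gamma_k(K,D)-\tilde\Gamma_k(K',D)\|_2\le Ch$, and \eqref{even} yields
\begin{equation}\label{absorb}
|D|^k\|\Gamma_k(K)-\Gamma_k(K')\|_2\le Ch+C|D|^{k+2}|K-K'|,\qquad k=2,3,4.
\end{equation}
The hypothesis and compactness give $\|\Gamma(K)-\Gamma(K')\|_2\ge c|K-K'|$. Multiply \eqref{absorb} by $|D|^{4-k}$ and sum over $k$ to obtain
\[
cD^4|K-K'|\le Ch+CD^6|K-K'|.
\]
For a small enough fixed $D_0$, this gives $D^4|K-K'|\le Ch$. Substituting back into \eqref{absorb} proves the claim when $|D|\le D_0$.

\emph{Strong signals.} If $|D|>D_0$, then $|t|\ge t_0$ for some fixed $t_0>0$, and it suffices to show that $|K-K'|\le Ch$. Mix the cases and controls of model $\theta$ in proportions $K'$ and $1-K'$. Put $e=K'-K$ and
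\[
\Psi(z)=\frac{F_t(\alpha+tz)-K}{K(1-K)}.
\]
By \eqref{cgf}, the moment generating function of $(X-\mu)/\sigma$ under this mixture is $\exp(z^2/2)\{1+e\Psi(z)\}$. So the $k$th cumulant of the mixture is $\sigma^ke\chi^{(k)}(0)$ for $k\ge3$, where $\chi=\log(1+e\Psi)/e$, with $\chi=\Psi$ when $e=0$.

The function $\Psi$ is a Gaussian convolution of a bounded, strictly monotone function. Also, $1+e\Psi$ is a convex combination of the positive numbers $K'/K$ and $(1-K')/(1-K)$. Hence $\chi$ is real analytic, bounded and nonconstant on $\bbR$. It cannot be a polynomial, so $\chi^{(k)}(0)\ne0$ for some $k\ge3$. Each $\chi^{(k)}(0)$ is continuous in $(K,K',t)$, including at $e=0$. By compactness of $\calK^2\times\{t_0\le|t|\le B^2\}$, there is $M\ge4$ such that $\max_{3\le k\le M}|\chi^{(k)}(0)|\ge c$ on this set.

The cumulants of orders $3,\dots,M$ of the mixture are polynomials in $K'$ and $\bk(\theta)$. These polynomials vanish at $(K',\bk(\theta'))$, because that mixture is the Gaussian population of model $\theta'$. They are Lipschitz on bounded sets, so $c|e|\le Ch$.
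\end{proof}

\begin{lemma}\label{lem:curve}
\begin{enumerate}
\item[(a)] For every link as in (A2), $\Gamma'(K)\ne0$ for all $K\in(0,1)$.
\item[(b)] For the probit and logistic links, $\Lambda'$ has exactly two zeros, $K^*$ and $1-K^*$. They are simple, and $T'\neq0$ at both. The curve $(\Gamma_2,\dots,\Gamma_{k_F+1})$ is injective on $(0,1)$ with nonvanishing derivative.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V=K(1-K)$, $\partial=V\,d/dK=(g')^{-1}d/dx$ and $\psi=\Gamma_2$. For a function $H$ of $x$, write $H^{[k]}=H^{(k)}/(g')^k$. Differentiation gives $H^{[k+1]}=(\partial+k\psi)H^{[k]}$. Starting from $g^{[1]}=1$ and $L^{[1]}=K$, we obtain
\begin{gather*}
g^{[2]}=\psi,\qquad g^{[3]}=\partial\psi+2\psi^2,\qquad g^{[4]}=\partial^2\psi+7\psi\,\partial\psi+6\psi^3,\\
T=V+K\psi,\qquad L^{[3]}=(\partial+2\psi)(\partial+\psi)K,\qquad L^{[4]}=(\partial+3\psi)L^{[3]} .
\end{gather*}

(a) Suppose that $\Gamma'$ vanishes at some point. The first line gives, successively, $\partial\psi=\partial^2\psi=\partial^3\psi=0$ there. No higher derivative of $\psi$ enters $\partial L^{[3]}$ or $\partial L^{[4]}$, so we may compute them at this point as if $\psi$ were constant. With $z=1-2K$, we have $\partial K=V$, $\partial V=Vz$ and $\partial^2V=V(3z^2-1)/2$. Hence
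\[
\partial L^{[3]}=VP(z),\qquad \partial L^{[4]}=(\partial+3\psi)\{VP(z)\},\qquad P(z)=\frac{3z^2-1}{2}+3\psi z+2\psi^2 .
\]
Since $\partial z=-2V\ne0$, both vanish only if $P(z)=P'(z)=0$. But $P'(z)=0$ means $\psi=-z$, and then $P(z)=(z^2-1)/2<0$. This is a contradiction.

(b) For both links $\Lambda(1-K)=-\Lambda(K)$. We claim that $\Lambda$ has no zero in $(0,1/2)$, and that $\Lambda'$ has exactly one zero in $(0,1/2]$, which is simple and smaller than $1/2$. For the logistic link this is clear from $\Lambda'=1-6K+6K^2$.

For the probit link, we use the identity \citep{Owen}
\[
m(x)=\sqrt{\frac2\pi}\int_0^1\frac{e^{-x^2u^2/2}}{1+u^2}\,du .
\]
To verify it, multiply by $\phi(x)$: both sides then equal $1/4$ at zero and have derivative $\phi(1-2\Phi)$. The identity shows that $m'$ has the sign of $-x$ and that $m''<0$ on $[-1,1]$. For $x\ge1$, substituting $y=xu$ gives
\[
m''(x)=\sqrt{\frac2\pi}\frac{N(x)}{x(1+x^2)},\qquad N(x)=\int_0^xy^2(y^2-1)e^{-y^2/2}\frac{1+x^2}{x^2+y^2}\,dy .
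\]
Here $N(1)<0$, and $N(x)\to\sqrt{2\pi}$ as $x\to\infty$ by dominated convergence. Moreover,
\[
N'(x)=\frac{x^4-1}{2}e^{-x^2/2}+2x\int_0^x\frac{y^2(y^2-1)^2e^{-y^2/2}}{(x^2+y^2)^2}\,dy>0\qquad(x\ge1).
\]
So $m''$ has exactly one positive zero, and it is simple. This proves the claim.

It follows that two distinct points with equal values of $\Lambda$ lie on the same side of $1/2$ and on opposite sides of a critical point. Thus $\Lambda'$ has opposite signs at them, and $(\Lambda,V\Lambda')$ is injective. Its derivative never vanishes, because the zeros of $\Lambda'$ are simple. This pair equals $(L^{[3]},L^{[4]})$ for the logistic link and $(g^{[2]},g^{[3]}-2(g^{[2]})^2)$ for the probit link, which proves the assertion about the curve.

Finally, at a critical point, $T'=1-2K\ne0$ for the logistic link. For the probit link, $T'=1-2K-m'(x)=-xm(x)\ne0$ there.
\end{proof}

\begin{lemma}\label{lem:conc}
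Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] For $w\in[0,1]$, the eigenvalues of $\Sigma(w)$ lie in $[c,C]$ and $\|\Omega(w)\|_1\le C$. Also, $\Omega(0)d$ is $\beta$ times a number in $[c,C]$.
\item[(b)] There is $C_0\ge1$ such that $\sup_w\|S(w)-\Sigma(w)\|_{\max}+\|\hat d-d\|_{\max}\le C_0\lambda_n$ with probability tending to one. The same holds for the first halves.
\item[(c)] If $R\log p\ll n$, then with probability tending to one, $x^TS(0)x\ge c\|x\|_2^2$ for all $2R$-sparse $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every mixture of cases and controls has density at most $C$ times the population density. When $t>0$, the number $1+\zeta(w)t^2$ is the variance of $\beta^T(X-\mu)/t$ under such a mixture. This variable has bounded density and bounded second moment, so its variance lies in $[c,C]$. Part (a) now follows from \eqref{rankone} and $\Omega(0)d=g_t'(\alpha)\beta/\{1+\zeta(0)t^2\}$.

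The density bound also shows that $X-\mu$ is uniformly sub-Gaussian in each group. Bernstein's inequality and a union bound over the $O(p^2)$ first and second moments give (b).

For $n_0$ independent copies of a sub-Gaussian vector in $\bbR^j$, the empirical second moment matrix is within $(C\sqrt j+z)/\sqrt{n_0}$ of its mean in operator norm, with probability at least $1-2e^{-cz^2}$, provided this bound is at most one \citep[Theorem 5.39 and Remark 5.40]{Ver}. Apply this to every set of $2R$ coordinates of the controls, centered at their true mean, with $z^2=CR\log p$. Centering at the sample mean instead changes the quadratic form by at most $CR\lambda_n^2\|x\|_2^2$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:lp}
Choose $C_1$ so that $C_1-1$ bounds $\|\Omega(w)\|_1$ and $\|\Omega(0)d\|_1$ throughout the parameter class, and put $C_2=2C_1^2$. Suppose that $\|S-\Sigma(w)\|_{\max}\le\epsilon$ and $\|y-y^*\|_{\max}\le\epsilon$, and that $x^*=\Omega(w)y^*$ satisfies $\|x^*\|_1\le C_1-1$. Then $\calD(S,y,\epsilon)$ vanishes outside the support of $x^*$ and is within $2C_2\epsilon$ of $x^*$ in maximum norm.
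\end{lemma}

\begin{proof}
We follow \citet{CLIME}. The vector $x^*$ is feasible, so the minimizer $\hat x$ has $\|\hat x\|_1\le C_1-1$. Hence
\[
\|\Sigma(w)(\hat x-x^*)\|_{\max}\le\epsilon\|\hat x\|_1+C_1\epsilon+\epsilon\le2C_1\epsilon .
\]
Multiplying by $\Omega(w)$ gives $\|\hat x-x^*\|_{\max}\le C_2\epsilon$. Thresholding at $C_2\epsilon$ yields both claims.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $p\ge n$. Let $z^*$ be a vector of length at most $p^2$ with $\|z^*\|_{\max}\le C$. Denote its support by $E^*$ and its smallest nonzero absolute entry by $z_{\min}$, and suppose that $m_0=|E^*|<R\le n$. Let $\epsilon\ge\lambda_n$, and let $Q$ be a quadratic function with $\|\nabla Q(z^*)\|_{\max}\le C\epsilon$, $\|\nabla^2Q\|_{\max}\le C$, and $x^T\nabla^2Q\,x\ge c\|x\|_2^2$ for all $2R$-sparse $x$. Put
\[
W(E)=e^{-n\eta^2|E|}\int e^{-nQ(z)}N(z_E;0,I)\,dz_E,
\]
with $z$ supported on $E$. If $(m_0+1)\epsilon^2\ll\eta^2\ll z_{\min}^2$, then for large $n$, $W(E)/W(E^*)\le p^{-4|E\triangle E^*|}$ for all $|E|<R$.
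\end{lemma}

\begin{proof}
We may take $Q(z^*)=0$. Let $E$ add $i$ coordinates to $E^*$ and omit $j$, with $i+j\ge1$. For $z$ supported on $E$, the vector $x=z-z^*$ has at most $m_0+i$ nonzero entries, and $\|x\|_2^2\ge jz_{\min}^2$. Therefore
\[
Q(z)\ge\tfrac c2\|x\|_2^2-C\epsilon\sqrt{m_0+i}\,\|x\|_2\ge\tfrac c4jz_{\min}^2-C(m_0+i)\epsilon^2 .
\]
For $E^*$, restrict the integral to $\|z-z^*\|_{\max}\le1/n$. On this cube $nQ\le Cm_0$, and its prior mass is at least $(c/n)^{m_0}$. The integral is thus at least $\exp(-Cm_0\log n)\ge\exp(-Cm_0n\epsilon^2)$. Combining the two bounds, for large $n$,
\begin{align*}
\log\frac{W(E)}{W(E^*)}&\le-n\big\{(i-j)\eta^2+\tfrac c4jz_{\min}^2-C(m_0+i)\epsilon^2\big\}\\
&\le-n(i+j)\big\{\eta^2-C(m_0+1)\epsilon^2\big\}\le-4(i+j)\log p .\qedhere
\end{align*}
\end{proof}

\end{document}
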